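# Defending against Contagious Attacks on a Network without Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

In the network security game of Bai et al. (2021), an attack spreads to all nodes within distance $k$ of its target, and the defender reacts by moving resources between neighbors. Their main algorithmic theorem gives a polynomial time bi-criteria $(\frac{1}{1-\epsilon},\frac1\epsilon)$-approximation for each $\epsilon\in(0,1)$. Its proof encodes the game as a mixed integer linear program, solves a relaxation that depends on $\epsilon$, and rounds the solution.

We give a simpler proof, with no integer program and no rounding. We minimize one convex function by linear programming and scale the minimizer to the budget. The analysis evaluates this function at two points. Since the function does not involve $\epsilon$, a single strategy meets the guarantee for all $\epsilon\in(0,1)$ at once. We also give short proofs of the two NP-hardness theorems of Bai et al., for every fixed $k\ge1$.

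## 1 Introduction

Security games model the protection of many targets with limited resources (Tambe 2011). When the targets form a network, two further effects arise: an attack may spread along the edges, and resources may be moved along them. Bai et al. (2021) introduced a game with both effects; see also the journal version (Bai et al. 2023).

Optimal defense in this game is NP-hard. Nevertheless, they showed that with budget $R$ one can efficiently find a strategy whose loss is at most $\frac1{1-\epsilon}$ times the least loss achievable with budget $\epsilon R$. The proof starts from a linear program (LP) that gives partial credit for partly defended nodes. Their integrality gap example shows why the LP solution needs further processing.

**Example 1.1.** Take a single node that needs one unit of resource and has value $1$, and a budget $R<1$. The node cannot be saved, so the loss is $1$. The LP reports a loss of only $1-R$.

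In this paper, we minimize a convex *upper* bound on the loss instead. The optimal value then bounds the loss of the output directly, and it only remains to exhibit one point at which the bound is small.

### 1.1 Our Results

Our main result is a simpler proof of the bi-criteria theorem of Bai et al. (2021, Theorem 4.3), in their full model and for every $k\ge0$ (Sections 4.2 and 4.3). The only outside result it uses is that LPs can be solved in polynomial time. The conclusion is also stronger: one LP yields one strategy that is $(\frac1{1-\epsilon},\frac1\epsilon)$-approximate for every $\epsilon\in(0,1)$.

For completeness, we also prove their two hardness theorems for every fixed $k\geq1$. Optimal reallocation is weakly NP-hard already on stars (Section 3). Optimal allocation is NP-hard even with no transfers and identical thresholds (Section 4.1); here we adapt their construction. The main proof does not depend on these two results.

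### 1.2 Other Related Work

Gan, An, and Vorobeychik (2015) and Li, Tran-Thanh, and Wu (2020) study earlier models in which a resource protects several neighboring targets.

Our tools come from chance-constrained optimization. Bounding the indicator of $x>0$ by $\max\{0,1+\lambda x\}$, and optimizing over $\lambda$, is the conditional value-at-risk approximation (Rockafellar and Uryasev 2000; Nemirovski and Shapiro 2006). Jiang and Xie (2020) compare it with related hinge-loss methods. Absorbing a scale factor into the variables of an LP goes back to Charnes and Cooper (1962). Xie and Ahmed (2020) obtain bi-criteria guarantees for chance-constrained covering problems by scaling the solution of a convex relaxation, and theirs is the closest work we know outside security games. Our contribution is to combine these ideas into a direct proof for the defending problem.

## 2 Model Description

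We use the model of Bai et al. (2021). The network is a connected undirected graph $G=(V,E)$. Node $v$ has a *threshold* $\theta_v\ge0$ and a *value* $\alpha_v\ge0$, and edge $(v,z)$ has a *weight* $w_{vz}\in[0,1]$. Let $N(v)$ be the set of neighbors of $v$, and let $N_k(u)$ be the ball of radius $k$ around $u$. All input numbers are rational. We write $x_+=\max\{x,0\}$.

### 2.1 Defending Resource and Defending Power

**Definition 2.1 (Defending Strategy).** A *strategy* $S$ consists of an *allocation* $r_v\geq0$ for each node $v$ and a *reallocation* $\mathbf t^u$ for each possible target $u$. Here $t^u(v,z)$ is the amount that $v$ sends to its neighbor $z$ when $u$ is attacked. We require
$$
0\le t^u(v,z)\le w_{vz}\,r_v,\qquad \sum_{z\in N(v)}t^u(v,z)\le r_v. \tag{1}
$$
The total resource used by $S$ is $|S|=\sum_{v\in V}r_v$.

**Definition 2.2 (Defending Power).** When $u$ is attacked, the *defending power* of $v$ is
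$$
p^u_v(S)=r_v-\sum_{z\in N(v)}t^u(v,z)+\sum_{z\in N(v)}t^u(z,v).
$$

Both $|S|$ and $p^u_v(S)$ are linear in $S$. By (1), defending powers are nonnegative, nonnegative multiples of strategies are strategies, and $|S|=0$ only for $S=0$.

### 2.2 Loss Due to an Attack

An attack at $u$ *damages* a node $v\in N_k(u)$ if $p^u_v(S)<\theta_v$. The loss due to the attack is the total value of the damaged nodes.

**Definition 2.3 (Defending Result).** The *defending result* of $S$ is
$$
\mathsf{Loss}(S)=\max_{u\in V}\sum_{v\in N_k(u)}\alpha_v\cdot\mathbf 1\big[p^u_v(S)<\theta_v\big].
$$
For a budget $R$, let $\mathsf{OPT}(R)$ be the least defending result of a strategy with $|S|=R$.

The minimum exists because $\mathsf{Loss}$ takes finitely many values.

**Remark.** We assume $R>0$, since $R=0$ leaves only the zero strategy. We also assume that all thresholds are positive. A node with threshold $0$ is never damaged, so giving it threshold $1$ and value $0$ changes no loss.

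## 3 Optimal Response to an Attack

We begin with the task that the defender faces once the allocation and the target are fixed. It contains the knapsack problem.

**Theorem 3.1.** *For every fixed $k\ge1$, it is NP-hard to find a reallocation of minimum loss for a given allocation and target, even on a star.*

*Proof.* Subset Sum asks whether some of the positive integers $a_1,\dots,a_q$ add up to a given $b$, and is NP-complete (Karp 1972). Take a star with edge weights $1$. The center holds $b$ units and has threshold $1$ and value $0$. Leaf $i$ holds nothing and has threshold and value $a_i$.

An attack at the center reaches every leaf, and a set of leaves can be saved exactly when its numbers add up to at most $b$. Hence the minimum loss equals $\sum_i a_i-b$ if and only if some subset adds up to $b$. $\square$

**Remark.** This proves Theorem 3.1 of Bai et al. (2021) as stated. Their longer reduction from independent set also gives strong NP-hardness on general graphs, which ours does not.

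## 4 Computing the Defending Strategy

We now let the defender choose the allocation as well. We first recall why exact solutions are out of reach, and then give the algorithm and its analysis.

### 4.1 Hardness

In the *isolated model* all edge weights are $0$, so $p^u_v(S)=r_v$. With unit thresholds, the defender's task is to choose at most $R$ nodes to protect. The next proof uses the edge subdivision that Bai et al. (2021, Theorem 4.1) give for $k=1$, with longer paths.

**Theorem 4.1.** *For every fixed $k\ge1$, finding an optimal strategy is NP-hard, even in the isolated model with all thresholds equal to $1$.*

*Proof.* It is NP-complete to decide whether a graph $H$ has a vertex cover of size at most $R$ (Karp 1972). We may take $H$ connected, by adding a universal vertex and raising $R$ by one. Replace each edge of $H$ by a path of length $2k$. Give the vertices of $H$ value $1$ and the new nodes value $0$.

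Two distinct vertices of $H$ now lie in a common ball of radius $k$ exactly when they are adjacent in $H$. So the defending result is at most $1$ exactly when the protected nodes include a vertex cover of $H$. $\square$

**Remark.** For $k=1$ no subdivision is needed. On a cubic graph with unit values, the defending result is at most $3$ exactly when every ball $N_1(u)$ contains a protected node. Finding a smallest such set is the dominating set problem, which is NP-hard on cubic graphs (Kikuno, Yoshida, and Kakuda 1980).

### 4.2 LP Formulation

We return to the general model with budget $R$. For a strategy $S$ with *any* total resource, define
$$
c^u_v(S)=\Big(1+\frac{|S|}{R}-\frac{p^u_v(S)}{\theta_v}\Big)_+,
\qquad
\Phi(S)=\max_{u\in V}\sum_{v\in N_k(u)}\alpha_v\,c^u_v(S).
$$
Thus $\Phi$ is the defending result with each indicator of damage replaced by the *charge* $c^u_v$. Minimizing $\Phi$ is the following LP in the variables $S$, $y$ and $L$:
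$$
\begin{aligned}
\text{minimize}\quad & L\\
\text{subject to}\quad & S\text{ satisfies Definition 2.1},\\
& y^u_v\ge0,\quad y^u_v\ge 1+|S|/R-p^u_v(S)/\theta_v && \forall u\in V,\ v\in N_k(u),\\
& \textstyle L\ge\sum_{v\in N_k(u)}\alpha_v\,y^u_v && \forall u\in V.
\end{aligned}
$$
This LP has polynomial size, is feasible, and is bounded below by $0$. An optimal solution of a feasible, bounded rational LP can be found in polynomial time (Khachiyan 1979).

**Algorithm.** Compute a minimizer of $\Phi$. Write it as $\lambda A$, where $\lambda\ge0$ and $A$ is a strategy with $|A|=R$. Output $A$.

If the minimizer is $0$, then $\lambda=0$ and any $A$ with $|A|=R$ will do, for example the one that keeps all resource at one node.

### 4.3 Bi-criteria Approximation

**Definition 4.1 (Bi-criteria Approximation).** A strategy $A$ is *$(\gamma,\beta)$-approximate* if $|A|=R$ and $\mathsf{Loss}(A)\le\gamma\cdot\mathsf{OPT}(R/\beta)$.

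**Theorem 4.2 (Main Theorem).** *For every $k\ge0$, the strategy $A$, computed above in polynomial time, is $(\frac1{1-\epsilon},\frac1\epsilon)$-approximate for all $\epsilon\in(0,1)$ simultaneously. In particular, it is $(2,2)$-approximate.*

*Proof.* Fix $\epsilon\in(0,1)$, and let $B$ be an optimal strategy with $|B|=\epsilon R$. We evaluate the charges at $\lambda A$ and at $B/(1-\epsilon)$. Since $|A|=R$ and $\lambda\ge0$,
$$
c^u_v(\lambda A)=\Big(1+\lambda\Big(1-\frac{p^u_v(A)}{\theta_v}\Big)\Big)_+\ \ge\ \mathbf 1\big[p^u_v(A)<\theta_v\big]. \tag{2}
$$
Since $1+\frac{\epsilon}{1-\epsilon}=\frac1{1-\epsilon}$ and $p^u_v(B)\ge0$,
$$
c^u_v\Big(\frac{B}{1-\epsilon}\Big)=\frac1{1-\epsilon}\Big(1-\frac{p^u_v(B)}{\theta_v}\Big)_+\ \le\ \frac{\mathbf 1\big[p^u_v(B)<\theta_v\big]}{1-\epsilon}. \tag{3}
$$
Multiply by $\alpha_v$, sum over $v\in N_k(u)$, and take the maximum over $u$. As $\lambda A$ minimizes $\Phi$, we get
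$$
\mathsf{Loss}(A)\ \le\ \Phi(\lambda A)\ \le\ \Phi\Big(\frac B{1-\epsilon}\Big)\ \le\ \frac{\mathsf{Loss}(B)}{1-\epsilon}=\frac{\mathsf{OPT}(\epsilon R)}{1-\epsilon}. \qquad\square
$$

**Comparison.** The simplest earlier proof we know is in the appendix of the arXiv version of Bai et al. (2021). It has five steps:

1. Identify the game with a mixed integer program.
2. Solve its relaxation with budget $\epsilon R$.
3. Round the indicator variables at $\epsilon$ and scale the others by $1/\epsilon$.
4. Check the rounded point against the budget, power and transfer constraints.
5. Bound the growth of the objective.

The proof above keeps only the use of an LP and the fact that strategies can be scaled. There is no integer program to justify, no cutoff to choose and no rounded point to check. Inequalities (2) and (3) compare $\Phi$ with the loss in the game itself.

The two LPs are related. By the equality in (3), $(1-\epsilon)\,\Phi(B/(1-\epsilon))$ is the relaxed loss that Bai et al. assign to a strategy $B$ with $|B|=\epsilon R$. Our LP therefore contains a rescaled copy of their relaxation for each $\epsilon$. Leaving $|S|$ unconstrained lets it select the best of the resulting bounds, with no enumeration of $\epsilon$.

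## References

Bai, R.; Lin, H.; Yang, X.; Wu, X.; Li, M.; and Jia, W. 2021. Defending against Contagious Attacks on a Network with Resource Reallocation. In *AAAI*. Full version: arXiv:2012.01036.

Bai, R.; Lin, H.; Yang, X.; Wu, X.; Li, M.; and Jia, W. 2023. Stackelberg Security Games with Contagious Attacks on a Network: Reallocation to the Rescue. *Journal of Artificial Intelligence Research* 77: 487–515.

Charnes, A.; and Cooper, W. W. 1962. Programming with Linear Fractional Functionals. *Naval Research Logistics Quarterly* 9: 181–186.

Gan, J.; An, B.; and Vorobeychik, Y. 2015. Security Games with Protection Externalities. In *AAAI*.

Jiang, N.; and Xie, W. 2020. ALSO-X and ALSO-X+: Better Convex Approximations for Chance Constrained Programs. arXiv:2012.04763.

Karp, R. M. 1972. Reducibility among Combinatorial Problems. In *Complexity of Computer Computations*, 85–103. Plenum.

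Khachiyan, L. G. 1979. A Polynomial Algorithm in Linear Programming. *Soviet Mathematics Doklady* 20: 191–194.

Kikuno, T.; Yoshida, N.; and Kakuda, Y. 1980. The NP-Completeness of the Dominating Set Problem in Cubic Planar Graphs. *Transactions of the IECE of Japan* E63(6): 443–444.

Li, M.; Tran-Thanh, L.; and Wu, X. 2020. Defending with Shared Resources on a Network. In *AAAI*.

Nemirovski, A.; and Shapiro, A. 2006. Convex Approximations of Chance Constrained Programs. *SIAM Journal on Optimization* 17(4): 969–996.

Rockafellar, R. T.; and Uryasev, S. 2000. Optimization of Conditional Value-at-Risk. *Journal of Risk* 2(3): 21–41.

Tambe, M. 2011. *Security and Game Theory: Algorithms, Deployed Systems, Lessons Learned*. Cambridge University Press.

Xie, W.; and Ahmed, S. 2020. Bicriteria Approximation of Chance-Constrained Covering Problems. *Operations Research* 68(2): 516–533.
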